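# Sharp Posterior Error Bounds at Variational Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The validated variational workflow of Huggins, Kasprzak, Campbell and Broderick fits two approximations, one by maximizing the ELBO and one by minimizing the CUBO. It turns the gap between the two objective values into error bounds, but those bounds never use the optimality of the fits. We determine what optimality adds. First, the two optima bracket the posterior as well as the evidence: Gaussian fits bracket its covariance matrix, and mean-field fits bracket every marginal density pointwise. No smoothness or shape assumption is needed, and the mean-field bracket cannot be narrowed. Second, we find the exact worst-case value of a posterior expectation at a stationary point of any parametric family. Third, we evaluate this worst case, up to universal constants, for the workflow's Student-t family. At 2-divergence δ, the error in a posterior mean has order δ^{1/2} for an arbitrary approximation, δ^{3/4} at a Gaussian optimum, and δ^{5/6} at a Student-t optimum with the best degrees of freedom.

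## 1 Introduction

A variational approximation is useful only to the extent that its means, variances and intervals can be trusted. One source of trust is theory for a class of models, such as smooth posteriors that are nearly Gaussian (Katsevich and Rigollet, 2024). Another is a check made after fitting. Huggins et al. (2020) give a rigorous check of the second kind. They maximize the evidence lower bound (ELBO), minimize the χ upper bound (CUBO), and use the difference to bound the error in posterior summaries.

Their bounds hold for any approximation with a given divergence from the posterior, and their counterexamples likewise involve arbitrary pairs of distributions. Yet the workflow returns solutions of two optimization problems. This suggests a question: *what is the best error bound available once we know that the approximation is optimal?*

Our answer has three parts. First, the inequality ELBO ≤ log evidence ≤ CUBO extends, at the optima, to covariance matrices and marginal densities (Section 3). This gives a general form of the rule of thumb that the ELBO understates uncertainty and the CUBO overstates it. Second, we give a formula for the best possible bound on a posterior expectation at a stationary point (Section 4.1). Third, we find matching upper and lower bounds for the workflow's default family, jointly in the divergence, the degrees of freedom and the number of coordinates (Section 4.2). All proofs are in Appendix A.

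## 2 Preliminaries

**Bayesian inference.** Let $\pi^*$ be an unnormalized density on $\mathbb R^d$, with evidence $M=\int\pi^*$ and posterior $\pi=\pi^*/M$. For a density $q$, write $q(f)=\int fq$. Its marginals, mean, covariance and marginal standard deviations are $q_i$, $m_q$, $\Sigma_q$ and $\sigma_{q,i}$.

**The two objectives.** The ELBO and the CUBO (Dieng et al., 2017) are
$$\mathsf{ELBO}(q)=\int q\log\frac{\pi^*}{q},\qquad \mathsf{CUBO}(q)=\frac12\log\int\frac{(\pi^*)^2}{q}.$$
Throughout, $\eta$ is the ELBO fit and $\xi$ is the CUBO fit, each with a finite objective value. Let $D_\alpha$ denote the Rényi divergence, and put
$$K=\mathrm{KL}(\eta\|\pi),\qquad \delta=D_2(\pi\|\xi),\qquad U=\delta/2,\qquad \chi=e^\delta-1.$$
Then $\mathsf{ELBO}(\eta)=\log M-K$ and $\mathsf{CUBO}(\xi)=\log M+U$. The workflow computes the gap
$$\Delta=\mathsf{CUBO}(\xi)-\mathsf{ELBO}(\eta)=K+U.$$

**Stationarity.** The *tangent space* $\mathcal T$ of a parametric family at $q$ is the span of the constants and the score functions. Let $w=\pi/q$. We call $q$ *stationary* for the ELBO, or for the CUBO, if respectively
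$$q(G\log w)=-K\,q(G)\quad\text{for all }G\in\mathcal T,\tag{1}$$
$$q(Gw^2)=e^{\delta}\,q(G)\quad\text{for all }G\in\mathcal T.\tag{2}$$
The case $G=1$ fixes the divergence. The other equations say that the gradient vanishes, whenever differentiation under the integral is valid.

**The default family.** Let $\mathcal Q_h$ consist of products of Student-t distributions with $h$ degrees of freedom and free locations and scales. The workflow uses $h=40$. The case $h=\infty$ gives products of Gaussians.

### 2.1 Previous work on the error of variational approximations

**Bounds from a divergence alone.** At small $\delta$, the Wasserstein bounds of Huggins et al. (2020) have order $\delta^{1/2}$ for means and $\delta^{1/4}$ for standard deviations. The Chapman–Robbins inequality gives
$$|\pi(\phi)-\xi(\phi)|\le\{\chi\operatorname{Var}_\xi\phi\}^{1/2},\tag{3}$$
and its exponent is optimal for arbitrary approximations. The exact worst case over a divergence ball is known from robust optimization (Duchi and Namkoong, 2021). It is the case of Theorem 6(a) in which $\mathcal T$ contains only constants.

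**Results that use optimality.** Plummer (2026) shows that functionals in the tangent space have only second-order bias at the ELBO optimum. The lower inequality in our Corollary 3 appears, in a different form, in Lee (2022). For Gaussian posteriors, Margossian et al. (2025) prove that the two mean-field fits bracket the marginal variances. For other posteriors the ELBO fit can be too wide (Turner and Sahani, 2011).

Bounding a posterior probability by bounding its numerator and denominator separately is an older idea (Jaakkola and Jordan, 1999). Our argument starts from it. At an optimum, the numerator bounds hold simultaneously and need no further computation. To our knowledge, the resulting two-sided brackets, their converse, the exact formulas and the sharp rates are new.

## 3 Error bounds via optimality

For a function $G\ge0$, define the tilted densities $q^{(t)}\propto e^{tG}q$. Our first result requires only that a small tilt does not improve the fit.

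**Theorem 1.** *Let $G\ge0$ be measurable.*

*(a) If $\eta(G)<\infty$ and $\mathsf{ELBO}(\eta^{(-t)})\le\mathsf{ELBO}(\eta)$ for all small $t>0$, then $\pi(G)\ge e^{-K}\eta(G)$.*

*(b) If $\xi(e^{tG})<\infty$ and $\mathsf{CUBO}(\xi^{(t)})\ge\mathsf{CUBO}(\xi)$ for all small $t>0$, then $\pi(G)\le e^{U}\xi(G)$.*

Together the two parts read
$$e^{\mathsf{ELBO}(\eta)}\,\eta(G)\;\le\;\int G\,\pi^*\;\le\;e^{\mathsf{CUBO}(\xi)}\,\xi(G).$$
The usual evidence bounds are the case $G=1$.

**Gaussian families.** Gaussians are closed under small quadratic tilts. So are mixtures of $N$ Gaussians with free weights, means and covariances.

**Corollary 2 (Covariance bracket).** *Let $\eta$ and $\xi$ be local optima in such families. Then $\pi$ has finite second moments. With $b_q=m_\pi-m_q$ and $0/0=0$,*
$$\Sigma_\pi\succeq e^{-K}\Sigma_\eta+\frac{b_\eta b_\eta^\top}{e^K-1},\qquad \Sigma_\xi\succeq e^{-U}\Sigma_\pi+\frac{b_\xi b_\xi^\top}{e^U-1}.$$
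*In terms of the workflow's output alone,*
$$e^{-\Delta}\Sigma_\eta\preceq\Sigma_\pi\preceq e^{\Delta}\Sigma_\xi,\qquad b_\xi b_\xi^\top\preceq(e^\Delta-1)(\Sigma_\xi-e^{-\Delta}\Sigma_\eta).$$
*For products of Gaussians, the same inequalities hold for the diagonal entries.*

Suppose $\Delta\le1$ and the two fitted covariances agree to relative order $\Delta$. Then the posterior mean and covariance are certified to order $\Delta$, in any dimension.

Huggins et al. exhibit pairs with KL divergence below $0.9$ whose means are arbitrarily many posterior standard deviations apart. At an optimum in these families, that number is at most $(e^K-1)^{1/2}$.

**The mean-field family.** The family of all product densities is closed under bounded tilts of one coordinate.

**Corollary 3 (Marginal bracket).** *Let $\eta$ and $\xi$ be local optima among all product densities. For every $i$,*
$$e^{-K}\eta_i\le\pi_i\le e^{U}\xi_i\quad\text{almost everywhere}.$$
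*Consequently $\mathrm{TV}(\pi_i,\eta_i)+\mathrm{TV}(\pi_i,\xi_i)\le\Delta$.*

Pinsker's inequality would give order $\sqrt\Delta$. The bracket also controls rare events: no marginal tail probability exceeds $e^\Delta$ times its value under $\xi$.

The next result shows that the whole bracket can be filled, even when both optima are global and coincide.

**Proposition 4 (Converse).** *Let $K,U>0$. Let $r$ be a density on $[0,1]$ taking finitely many values, all in $(e^{-K},e^{U})$. For all large $d$, there is a posterior on $[0,1]^d$ with $\pi_1=r$ for which the uniform density is a global mean-field optimum of both objectives, with gaps exactly $K$ and $U$.*

When the importance weights are close to one, the two errors cancel to leading order. The source of this cancellation is that the two estimating equations have opposite curvature, in the sense of Lindsay (1994).

**Proposition 5 (Averaging the fits).** *In Corollary 3, suppose $|\pi-\eta|\le\varepsilon\eta$ and $|\pi-\xi|\le\varepsilon\xi$, with $\varepsilon\le1/2$. Then, for every $d$ and $i$,*
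$$\big\|\pi_i-\tfrac12(\eta_i+\xi_i)\big\|_1\le3\varepsilon^3.$$

## 4 The best possible bounds for a variational workflow

Student-t families are not closed under quadratic tilts, so Corollary 2 does not cover them. We now treat a general family and a general summary.

### 4.1 An exact formula

Let $\mathcal G=\{G\in\mathcal T:G\ge0,\ q(G)=1\}$. We use the conventions $0/0=0$ and $0\log(y/0)=0$.

**Theorem 6.** *Fix a density $q$, a finite-dimensional space $\mathcal T\subset L^1(q)$ containing the constants, a function $\phi\in L^2(q)$, and $\delta,K>0$.*

*(a) Over all posteriors $\pi=wq$ satisfying (2),*
$$\sup_\pi\pi(\phi)=\inf_{c\in\mathbb R,\;G\in\mathcal G}\left[c+e^{\delta/2}\left\{q\!\left(\frac{(\phi-c)_+^2}{G}\right)\right\}^{1/2}\right].$$

*(b) If $\phi$ is bounded below, then over all posteriors $\pi=wq$ satisfying (1),*
$$\inf_\pi\pi(\phi)=\sup_{c\le\operatorname{ess\,inf}\phi,\;G\in\mathcal G}\left[c+e^{-K}\exp\left\{q\!\left(G\log\frac{\phi-c}{G}\right)\right\}\right].$$

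The right sides are finite-dimensional problems involving only expectations under $q$. They are monotone in $\delta$ and $K$, so the computable values $2\Delta$ and $\Delta$ can be substituted. Taking $G=1$ ignores optimality. Taking $c=0$ and $G\propto\phi$ recovers the inequalities of Theorem 1.

**Remark.** If the optimizer stops early, the bound in (a) remains valid with $e^{\delta/2}$ replaced by $q(Gw^2)^{1/2}$. The correction is determined by the gradient of the CUBO.

### 4.2 Sharp rates for the default family

For $\mathcal Q_h$, stationarity of the CUBO implies global optimality, whatever the posterior. The proof reduces the claim to a property of the Student-t likelihood (Kent and Tyler, 1991), which we verify directly.

**Proposition 7.** *For $1\le h\le\infty$, every stationary point of the CUBO in $\mathcal Q_h$ is a global minimizer. For finite $h$, every local minimizer with finite CUBO is stationary.*

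Write $z_i=(m_{\pi,i}-m_{\xi,i})/\sigma_{\xi,i}$ for the standardized mean error. The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 8.** *Let $5\le h\le\infty$, $0<\delta\le1$, $1\le k\le d$ and $\xi\in\mathcal Q_h$. Take suprema over all posteriors for which $\xi$ minimizes the CUBO over $\mathcal Q_h$ and $D_2(\pi\|\xi)=\delta$. Then*
$$\sup_\pi\|(z_1,\dots,z_k)\|_2\asymp\frac{\sqrt\delta}{h}+\min\left\{\sqrt{kh}\,\delta,\;k^{1/4}\delta^{3/4},\;\sqrt\delta\right\},\tag{4}$$
$$\sup_\pi\left(\frac{\sigma_{\pi,1}^2}{\sigma_{\xi,1}^2}-1\right)\asymp\frac{\sqrt\delta}{h}+\delta,\tag{5}$$
$$\sup_\pi\left(1-\frac{\sigma_{\pi,1}^2}{\sigma_{\xi,1}^2}\right)\asymp\frac{\sqrt\delta}{h}+\min\{h\delta,\sqrt\delta\}.\tag{6}$$

For a single mean, (4) has three regimes:

| Degrees of freedom | Worst-case error |
|---|---|
| $h\lesssim\delta^{-1/3}$ | $\sqrt\delta/h$ |
| $\delta^{-1/3}\lesssim h\lesssim\delta^{-1/2}$ | $\sqrt h\,\delta$ |
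| $h\gtrsim\delta^{-1/2}$, including Gaussians | $\delta^{3/4}$ |

When $h$ is small, the location score approximates the identity function poorly. When $h$ is large, a remote region with large importance weights can pull the fit. The best balance is $h\asymp\delta^{-1/3}$, with error of order $\delta^{5/6}$. For a two-sided bound on a variance, the best choice is $h\asymp\delta^{-1/4}$, with error of order $\delta^{3/4}$. These comparisons hold $\delta$ fixed; for a particular posterior, changing $h$ also changes $\delta$.

### 4.3 Bounds for use in the workflow

The following bounds have explicit constants and hold for every $\delta>0$.

**Proposition 9.** *Let $5\le h<\infty$, and let $\xi$ minimize the CUBO over $\mathcal Q_h$. Then*
$$\frac{\sigma_{\pi,i}^2}{\sigma_{\xi,i}^2}+z_i^2\le e^{\delta/2}\sqrt{\frac{(h-1)(h-2)}{(h+1)(h-4)}},\tag{7}$$
$$|z_i|\le\sqrt{\frac{6\chi}{h(h+1)}}+\frac{h+3}{4\sqrt h}\,\chi,\tag{8}$$
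$$\|(z_1,\dots,z_d)\|_2\le\sqrt{\frac{6\chi}{h(h+1)}}+1.3\,\chi\sqrt{\log\frac{e^{2D_3(\pi\|\xi)}-1}{\chi^{3/2}}}.\tag{9}$$

By (4), optimality gives no improvement in rate for the full mean vector once $d\delta\ge1$. Inequality (9) restores the improvement at the cost of evaluating a third-order CUBO at the same fit, which bounds $D_3$ as in Huggins et al. (2020). If $D_3\le1$, the last term is $O\big(\delta\sqrt{\log(e/\delta)}\big)$ in every dimension.

## 5 Two case studies

### 5.1 Case study #1: the eight schools model

For the non-centered model with $h=40$, Huggins et al. report $\delta\le1.6$. We take their Monte Carlo estimate and the convergence of their optimizer at face value. By (7), the posterior variance of each fitted coordinate is at most $2.24$ times the variational variance. Inequality (3) gives the factor $3.93$.

The gain is larger at their suggested acceptance level $\delta=0.01$:

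| Certified quantity | From (3) | At the optimum |
|---|---|---|
| Relative excess of posterior variance | 14.8% | 0.8% |
| Mean error, in fitted standard deviations | 0.101 | 0.024 |

### 5.2 Case study #2: a correlated Gaussian

Let $\pi$ be a centered bivariate normal with unit variances and correlation $r$. The mean-field ELBO fit has factors $\mathcal N(0,1-r^2)$, and $e^{-K}=\sqrt{1-r^2}$. The lower bound of Corollary 3 is therefore attained at the mode, for every $r$.

Solving (2) gives CUBO factors $\mathcal N(0,s)$, where
$$s=\tfrac14\big(3+\sqrt{1+8r^2}\big)=1+r^2+O(r^4).$$
Both $\sup\pi_i/\xi_i=\sqrt s$ and $e^U$ equal $1+r^2/2+O(r^4)$, so the upper bound is tight to leading order. The two fitted variances average to $1+O(r^4)$. The cancellation of Proposition 5 thus appears here too, although its hypothesis fails.

## 6 Conclusion

Optimality carries information that the value of a divergence does not. For Gaussian and mean-field families, it turns the evidence bounds into brackets on posterior summaries. For a parametric family, Theorem 6 extracts everything that the stationarity and divergence of one fit imply about an expectation.

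Two limits remain. Like the original workflow, our bounds need a reliable value of the CUBO. Also, our worst cases range over all posteriors, so better rates may hold for smooth or log-concave models.

## References

Dieng, A. B., Tran, D., Ranganath, R., Paisley, J. and Blei, D. (2017). Variational inference via χ upper bound minimization. *NeurIPS*.

Duchi, J. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49.

Huggins, J., Kasprzak, M., Campbell, T. and Broderick, T. (2020). Validated variational inference via practical posterior error bounds. *AISTATS*. arXiv:1910.04102.

Jaakkola, T. and Jordan, M. (1999). Variational probabilistic inference and the QMR-DT network. *JAIR* 10.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52.

Kent, J. and Tyler, D. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.

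Lee, S. Y. (2022). Gibbs sampler and coordinate ascent variational inference: a set-theoretical review. *Comm. Statist. Theory Methods* 51.

Lindsay, B. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22.

Margossian, C., Pillaud-Vivien, L. and Saul, L. (2025). Variational inference for uncertainty quantification: an analysis of trade-offs. *JMLR* 26.

Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Turner, R. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press.

## Appendix A: Proofs

Throughout, $\rho=e^{-\delta}\pi^2/\xi$. This is a probability density, and (2) says that $\rho(G)=\xi(G)$ for $G\in\mathcal T$.

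### A.1 Proof of Theorem 1

Let $G_t=(1-e^{-tG})/t$. This function is bounded and increases to $G$ as $t\downarrow0$.

(a) We may assume $\eta(G)>0$. Put $f=\log(\pi/\eta)+K$, so that $\eta(f)=0$, and put $Z_t=\eta(e^{-tG})\le1$. The hypothesis and Jensen's inequality give
$$\eta^{(-t)}(f)\le\mathrm{KL}(\eta^{(-t)}\|\eta)=-t\,\eta^{(-t)}(G)-\log Z_t\le t\{\eta(G)-\eta^{(-t)}(G)\}=o(t).$$
The left side equals $-t\,\eta(fG_t)/Z_t$. Hence $\liminf_{t\downarrow0}\eta(fG_t)\ge0$. Jensen's inequality under the density proportional to $G_t\eta$ gives
$$\pi(G)\ge e^{-K}\eta(G_te^f)\ge e^{-K}\eta(G_t)\exp\{\eta(fG_t)/\eta(G_t)\}.$$
Let $t\downarrow0$.

(b) The hypothesis says that $\rho(e^{-tG})\,\xi(e^{tG})\ge1$. Therefore
$$\rho(G_t)\le\frac{1-1/\xi(e^{tG})}{t}\longrightarrow\xi(G).$$
By monotone convergence,
$$\rho(G)\le\xi(G).\tag{10}$$
Cauchy–Schwarz now gives $\pi(G)^2\le e^\delta\rho(G)\xi(G)\le e^\delta\xi(G)^2$. ∎

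### A.2 Proofs of Corollaries 2 and 3

Theorem 1(b) with $G=\theta_i^2$ shows that $\pi$ has finite second moments. Theorem 1(a) with $G=\{v^\top(\theta-m_\pi)+s\}^2$ gives
$$v^\top\Sigma_\pi v+s^2\ge e^{-K}\{v^\top\Sigma_\eta v+(s-v^\top b_\eta)^2\}.$$
Choosing $s=-v^\top b_\eta/(e^K-1)$ proves the first matrix inequality. The case $K=0$ is trivial.

The second matrix inequality follows in the same way from $\xi(G)\ge e^{-U}\pi(G)$. Substituting $\Sigma_\pi\succeq e^{-K}\Sigma_\eta$ into it gives the bound on $b_\xi b_\xi^\top$. For products of Gaussians, take $v$ to be a coordinate vector.

For Corollary 3, apply Theorem 1 to $G=\mathbf 1_A(\theta_i)$ for every measurable $A$. If two densities satisfy $p\ge e^{-a}p'$, then $\mathrm{TV}(p,p')\le1-e^{-a}\le a$. This gives the total variation bound. ∎

### A.3 Proof of Proposition 4

Fix a value $y$ of $r$, and let $\varsigma=(e^{2U}-y^2)^{1/2}$. For $0<t<y/\varsigma$, consider a variable equal to $y-\varsigma t$ with probability $1/(1+t^2)$, and equal to $y+\varsigma/t$ otherwise. It has mean $y$ and second moment $e^{2U}$. Its mean logarithm is continuous in $t$, with limits $\log y>-K$ and $-\infty$ at the two endpoints.

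Hence there is a positive two-valued function $W_y$ on $\mathbb R/\mathbb Z$ with
$$\int W_y=y,\qquad\int W_y^2=e^{2U},\qquad\int\log W_y=-K.$$
For $d\ge3$, define
$$\pi(\theta)=W_{r(\theta_1)}(\theta_2+\dots+\theta_d\bmod1).$$
Then $\pi_1=r$, and the uniform density has gaps $K$ and $U$.

*The CUBO.* The density $\rho=e^{-2U}\pi^2$ has uniform marginals. For any product density $q$, Jensen's inequality gives
$$\int\frac{\pi^2}{q}=e^{2U}\rho(1/q)\ge e^{2U}\exp\Big(-\sum_i\int_0^1\log q_i\Big)\ge e^{2U}.$$

*The ELBO.* Let $f=\log\pi+K$ and $F=\|f\|_\infty$, which does not depend on $d$. Take $d-1\ge\max(2,2F)$. For a product density $q$ on the cube, put $\kappa=\int q\log q$. Since $\mathrm{KL}(q\|\pi)=K+\kappa-q(f)$, we must show $q(f)\le\kappa$.

This is clear when $\kappa\ge F$, so assume $\kappa<F$. Under $q$, the density of $\theta_2+\dots+\theta_d\bmod1$ is one plus the circular convolution of $q_2-1,\dots,q_d-1$. Each function $\log W_y+K$ integrates to zero. Young's inequality, Pinsker's inequality and the arithmetic–geometric mean inequality therefore give
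$$q(f)\le F\prod_{i=2}^d\|q_i-1\|_1\le F\Big(\frac{2\kappa}{d-1}\Big)^{(d-1)/2}\le\frac{2F\kappa}{d-1}\le\kappa.\qquad∎$$

### A.4 Proof of Proposition 5

Put $u=\pi/\eta-1$, $v=\pi/\xi-1$ and $\psi(u)=u-\log(1+u)$. For $|u|\le1/2$,
$$0\le\psi(u)\le u^2,\qquad|\psi(u)-u^2/2|\le\tfrac23|u|^3.$$
Differentiating along bounded tilts of $\theta_i$ shows that $\mathbb E_\eta[\log(1+u)\mid\theta_i]$ and $\mathbb E_\xi[(1+v)^2\mid\theta_i]$ are constant. Hence
$$\frac{\pi_i}{\eta_i}-1=\mathbb E_\eta[\psi(u)\mid\theta_i]-K,\qquad\frac{\pi_i}{\xi_i}-1=\frac\chi2-\mathbb E_\xi[v^2/2\mid\theta_i].\tag{11}$$

Let $\bar\pi=\prod_i\pi_i$. Centered functions of distinct coordinates are orthogonal under a product density. Bounding each marginal KL divergence by the χ²-divergence and using (11), we get
$$\mathrm{KL}(\bar\pi\|\eta)\le\operatorname{Var}_\eta\psi(u)\le\varepsilon^4/4,\qquad\mathrm{KL}(\bar\pi\|\xi)\le\operatorname{Var}_\xi(v^2/2)\le\varepsilon^4/16.$$
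Pinsker's inequality then gives $\|\eta-\xi\|_1\le1.1\varepsilon^2$.

Let $A=\psi(u)\eta$ and $B=v^2\xi/2$, which have integrals $K$ and $\chi/2$. For $y$ between $\eta(\theta)$ and $\xi(\theta)$, the map $y\mapsto(\pi(\theta)-y)^2/y$ has derivative $1-\pi(\theta)^2/y^2$, of absolute value at most $5\varepsilon/2$. Thus
$$\|A-B\|_1\le\tfrac23\varepsilon^3+\tfrac54\varepsilon\|\eta-\xi\|_1\le2.1\varepsilon^3.$$
By (11),
$$2\pi_i-\eta_i-\xi_i=(A-B)_i-(K-\chi/2)\eta_i+(\chi/2)(\xi_i-\eta_i).$$
Its $L^1$ norm is at most $4.2\varepsilon^3+0.55\varepsilon^4\le6\varepsilon^3$. ∎

### A.5 Proof of Theorem 6

**Validity.** Suppose a posterior $wq$ satisfies only
$$q(Gw^2)\le e^\delta\quad\text{for all }G\in\mathcal G.\tag{12}$$
By Cauchy–Schwarz,
$$q(w\phi)-c\le q\big(w(\phi-c)_+\big)\le e^{\delta/2}\{q((\phi-c)_+^2/G)\}^{1/2}.$$
This proves "≤" in (a). Under (1), Jensen's inequality for the density $Gq$ gives
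$$q\big(w(\phi-c)\big)\ge\exp\Big\{q\Big(G\log\frac{w(\phi-c)}G\Big)\Big\},$$
which proves "≥" in (b).

**Sharpness in (a).** We use Lyapunov's theorem (Rudin, 1991, Theorem 5.5) in the following form. If $H$ is a $q$-integrable function with values in $\mathbb R^n$ and $\lambda\in[0,1]$, then some measurable set $E$ satisfies $q(H\mathbf 1_E)=\lambda q(H)$.

Let $\mathcal W$ be the set of positive measurable functions that are bounded and bounded away from zero. For a basis $G_1,\dots,G_m$ of $\mathcal T$, define
$$\Psi(w)=\big(q(w)-1,\;q(G_1(w^2-e^\delta)),\dots,q(G_m(w^2-e^\delta))\big).$$
The set $S=\{(\Psi(w),q(w\phi)):w\in\mathcal W\}$ is convex. Indeed, given $w$ and $w'$, apply Lyapunov's theorem to the difference of their integrands, and use $w$ on $E$ and $w'$ off $E$.

We claim that $0$ is interior to $\Psi(\mathcal W)$. Otherwise, some nonzero pair $(c,G)\in\mathbb R\times\mathcal T$ satisfies
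$$c\{q(w)-1\}+q(G(w^2-e^\delta))\ge0\quad\text{for all }w\in\mathcal W.$$
Letting $w\to\infty$ on $\{G<0\}$ forces $G\ge0$. Taking $w=1$ then forces $G=0$. Taking $w=1/2$ and $w=2$ forces $c=0$, a contradiction.

Let $V=\sup\{q(w\phi):w\in\mathcal W,\ \Psi(w)=0\}$, which is finite by (3). The concave function $y\mapsto\sup\{t:(y,t)\in S\}$ has a supergradient at the interior point $0$. So there is a pair $(c,G)$ with
$$V\ge c+e^\delta q(G)+q\big((\phi-c)w-Gw^2\big)\quad\text{for all }w\in\mathcal W.$$
As before, $G\ge0$. Maximize the integrand pointwise over $w\in[1/N,N]$ and let $N\to\infty$. Monotone convergence gives
$$V\ge c+e^\delta q(G)+\tfrac14\,q\big((\phi-c)_+^2/G\big).$$
If $G\ne0$, the arithmetic–geometric mean inequality shows that $V$ is at least the objective in (a) at $(c,G/q(G))$. If $G=0$, then $\phi\le c$ almost everywhere, and $V$ is at least the objective at $(c,1)$.

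**Sharpness in (b).** Replace $w^2-e^\delta$ by $-\log w-K$ in $\Psi$. Convexity follows as before. So does interiority, now letting $w\to0$ on $\{G<0\}$. For the infimum $V$, we obtain a pair $(c,G)$ with
$$V\le c-Kq(G)+q\big((\phi-c)w-G\log w\big)\quad\text{for all }w\in\mathcal W.$$
Since $V$ is finite, $G\ge0$ and $\phi\ge c$ almost everywhere. If $G=0$, letting $w\to0$ gives $V\le c$, which suffices.

Otherwise write $G=\lambda\bar G$ with $\bar G\in\mathcal G$, and put $L=-K+q(\bar G\log\{(\phi-c)/\bar G\})$. Pointwise minimization gives
$$V\le c+\lambda(1+L-\log\lambda)\le c+e^L.\qquad∎$$

### A.6 Proof of Proposition 7

From now on, use coordinates $x_i$ in which every factor of $\xi$ is the standard Student-t density $\nu$. Put $\omega(x)=(1+x^2/h)^{-1}$. Computing the scores shows that
$$\mathcal T=\Big\{\sum_iP_i(x_i)\,\omega(x_i):\ P_i\text{ a polynomial of degree at most }2\Big\}.$$
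Under $\nu$, the variable $Y=x^2/(h+x^2)$ has the $\mathrm{Beta}(1/2,h/2)$ distribution. Therefore
$$\nu(\omega)=\nu(x^2\omega)=\frac h{h+1},\qquad\nu(x^2\omega^2)=\frac{h^2}{(h+1)(h+3)}.\tag{13}$$

Suppose $\xi$ is stationary, and let $q\in\mathcal Q_h$. Then
$$2\{\mathsf{CUBO}(q)-\mathsf{CUBO}(\xi)\}=\log\rho(\xi/q)\ge\sum_i\rho\big(\log(\xi_i/q_i)\big).$$
For $h=\infty$, each $\log(\xi_i/q_i)$ lies in $\mathcal T$. The $i$th term is then $\mathrm{KL}(\xi_i\|q_i)\ge0$.

For finite $h$, let $q_i$ have location $\mu$ and scale $s$. Let $A$ be the matrix of the quadratic form
$$(a,b)\mapsto a^2+(b-\mu a/\sqrt h)^2/s^2.$$
It satisfies $\det A=s^{-2}$ and $(A^{-1})_{11}=1$. For the unit vector $n=(\sqrt h,x_i)^\top/\sqrt{h+x_i^2}$, concavity of the logarithm gives
$$\log(\xi_i/q_i)=\log s+\tfrac{h+1}2\log(n^\top An)\ge\log s+\tfrac{h+1}2\,n^\top(\log A)\,n.$$
The entries of $nn^\top$ lie in $\mathcal T$, so $\rho(nn^\top)=\operatorname{diag}(h,1)/(h+1)$ by (13). Hence
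$$\rho\big(\log(\xi_i/q_i)\big)\ge\tfrac{h-1}2(\log A)_{11}\ge-\tfrac{h-1}2\log\{(A^{-1})_{11}\}=0.$$

Finally, for finite $h$, the ratio $\xi/q$ and its parameter derivatives are bounded in $x$, locally uniformly in the parameters. We may therefore differentiate $\rho(\xi/q)$ under the integral. At a local minimizer this gives (2). ∎

### A.7 Proof of Theorem 8

Here $C$ denotes a universal constant. We have $\delta\le\chi\le2\delta$ and $1\le\nu(x^2)\le5/3$, so replacing $\delta$ by $\chi$ or omitting the normalization by $\sigma_{\xi,i}$ affects only constants.

**Upper bounds.** Put $u=\pi/\xi-1$. Let $g\in\mathcal T$ be bounded below, with $\xi(g)=0$. Then $\rho(g)\le0$, by Proposition 7 for finite $h$ and by (10) for $h=\infty$. Expanding $(1+u)^2$ gives
$$\pi(g)\le-\tfrac12\xi(u^2g).\tag{14}$$
Combining this with (3) applied to $\phi-g$, we obtain
$$\pi(\phi)-\xi(\phi)\le\{\chi\operatorname{Var}_\xi(\phi-g)\}^{1/2}+\tfrac\chi2\sup(-g).\tag{15}$$

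Define the centered tangent functions
$$s_1=(1+3/h)\,x\omega,\qquad s_2=(1+1/h)\,x^2\omega-1.$$
From (13) and the Beta law,
$$\operatorname{Var}_\nu(x-s_1)=\frac6{(h-2)(h+1)},\quad|s_1|\le\frac{h+3}{2\sqrt h},\quad\operatorname{Var}_\nu s_2\le2,\quad-1\le s_2\le h.\tag{16}$$

For (4), let $\phi=\sum_{i\le k}v_ix_i$ with $\|v\|_2=1$. We make three choices in (15).

1. The choice $g=0$ gives $C\sqrt\chi$.
2. For finite $h$, the choice $g=\sum_iv_is_1(x_i)$ gives $C(\sqrt\chi/h+\sqrt{kh}\,\chi)$.
3. For $0<\epsilon\le1$, take $g=\sum_i\{v_is_1(x_i)+\epsilon|v_i|s_2(x_i)\}$. Since
$$|s_1|-\epsilon s_2\le\epsilon+\omega\,(2|x|-\epsilon x^2)\le2/\epsilon,$$
this gives $C\sqrt\chi/h+\epsilon\sqrt{2\chi}+\sqrt k\,\chi/\epsilon$.

When $k\chi\le1$, use $\epsilon=(k\chi)^{1/4}$ in the third choice. When $k\chi>1$, the first bound is already at most $Ck^{1/4}\chi^{3/4}$. This proves the upper bound in (4).

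For the variances, note that
$$x^2-s_2=1+x^2(x^2-1)\,\omega/h.$$
The $L^2(\nu)$ norm of $x^2(x^2-1)\omega$ is bounded uniformly over $h\ge5$. For $h\ge9$, use $\omega\le1$ and the eighth moment. For $5\le h\le9$, use $x^2\omega\le9$ and the fourth moment.

Now (15) with $(\phi,g)=(x_1^2,s_2(x_1))$ proves the upper bound in (5). For (6), take $\phi=-x_1^2$ with $g=0$ or, for finite $h$, with $g=-s_2(x_1)$. The squared mean adds at most $C\chi$, by (3).

**Lower bounds.** The validity argument in A.5 used only (12). By Theorem 6(a) and Proposition 7, any posterior $w\xi$ satisfying (12) therefore gives a lower bound $\xi(w\phi)$ on the supremum of $\pi(\phi)$. We construct such posteriors.

Let $b=(b_0,\dots,b_4)$ with $b_0=-b_2/h$. Let $P$ be the polynomial of degree at most four with $\int_{-1}^1x^jP=b_j$ for $0\le j\le4$, and put
$$a=\frac{P\,\mathbf 1_{[-1,1]}}{\omega\nu},\qquad w=\prod_{i\le k}\{1+a(x_i)\}.$$
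The function $\omega\nu$ is bounded away from zero on $[-1,1]$, uniformly in $h$. Hence $\|a\|_\infty\le C\|b\|_2$. Since $1=\omega\,(1+x^2/h)$,
$$\nu(a)=0,\qquad\nu(xa)=b_1+b_3/h,\qquad\nu(x^2a)=b_2+b_4/h.$$

Every nonnegative element of $\mathcal T$ is a sum of terms $G=(p_0+p_1x_i)^2\omega(x_i)$. To see this, move constants between coordinates until each summand is nonnegative, and write each nonnegative quadratic as a sum of squares.

Let $\lambda\ge0$ be the largest eigenvalue of $\begin{pmatrix}b_0&b_1\\b_1&b_2\end{pmatrix}$. For a term $G$ as above, $\nu(aG)\le\lambda\|p\|_2^2$, while $\nu(G)\ge\frac56\|p\|_2^2$ by (13). By independence,
$$\xi(w^2G)\le\exp\{k\|a\|_\infty^2+3\lambda\}\,\xi(G).$$
So $w\ge0$ and (12) holds whenever
$$C^2k\|b\|_2^2+3\lambda\le\delta.\tag{17}$$

Let $c>0$ be a sufficiently small universal constant, and put $\tau=c\min\{\sqrt{\delta/k},h\delta\}$. Each of the following choices satisfies (17). Unlisted entries among $b_1,\dots,b_4$ are zero.

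1. Take $b_3=c\sqrt{\delta/k}$. Then $\lambda=0$, and the mean vector has norm $c\sqrt\delta/h$.
2. Take $b_2=-\tau$ and $b_1=c\min\{\sqrt{\delta/k},\sqrt{\tau\delta}\}$. Then $\lambda\le\tau/h+b_1^2/\tau\le(c+c^2)\delta$. The mean vector has norm $\sqrt k\,b_1$, which has the order of the minimum in (4).
3. With $k=1$, take $b_4=\pm c\sqrt\delta$. Then $\lambda=0$, and the second moment changes by $\pm c\sqrt\delta/h$.
4. With $k=1$, take $b_2=c\delta$ or $b_2=-\tau$. Then $\lambda\le c\delta$, and the second moment changes by $b_2$.

The first two choices prove (4), using $\phi=k^{-1/2}\sum_{i\le k}x_i$. The last two prove (5) and (6) with the second moment in place of the variance.

To pass to the variance, let $w$ be one of the stationary weights supplied by A.5. Its reflection $w(-x)$ is also stationary. By Lyapunov's theorem, the two can be spliced into a stationary weight with the same second moment and mean zero. ∎

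### A.8 Proof of Proposition 9

For (7), apply Theorem 6(a) with $\phi=x_i^2$, $c=0$ and $G=1+s_2(x_i)$. We have
$$\xi(\phi^2/G)=\frac h{h+1}\,\nu(x^2+x^4/h)=\frac{h^2(h-1)}{(h+1)(h-2)(h-4)}.$$
Take the square root and divide by $\nu(x^2)=h/(h-2)$.

Inequality (8) follows from (15) and (16), with $\phi=\pm x_i$ and $g=\pm s_1(x_i)$.

For (9), let $\|v\|_2=1$ and $g=\sum_iv_is_1(x_i)$. The function $s_1$ is odd and satisfies $s_1^2\le(h+3)^2Y/h$. Also $\nu(Y^j)\le(2j-1)!!/(h+1)^j$. Comparing moments with those of a Gaussian gives
$$\xi(e^{tg})\le e^{\kappa^2t^2/2}\quad\text{for all }t\in\mathbb R,\qquad\kappa^2=\frac{(h+3)^2}{h(h+1)}.$$
Let $\mu=u^2\xi/\chi$, a probability density. The inequality $t\mu(g)\le\mathrm{KL}(\mu\|\xi)+\log\xi(e^{tg})$, optimized over $t$, gives
$$|\mu(g)|\le\kappa\{2\,\mathrm{KL}(\mu\|\xi)\}^{1/2}.$$
By Jensen's inequality,
$$\mathrm{KL}(\mu\|\xi)=2\mu\Big(\log\frac{|u|}{\sqrt\chi}\Big)\le2\log\frac{\xi(|u|^3)}{\chi^{3/2}}.$$
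Since $u\ge-1$,
$$\xi(|u|^3)\le\xi(3u^2+u^3)=e^{2D_3(\pi\|\xi)}-1.$$
Hence (14) yields
$$\pi(g)\le\kappa\chi\sqrt{\log\frac{e^{2D_3(\pi\|\xi)}-1}{\chi^{3/2}}}.$$
Bound $\pi(v^\top x-g)$ by (3) and (16), divide by $\nu(x^2)^{1/2}$, and take the supremum over $v$. The constant in (9) follows from $\kappa^2/\nu(x^2)\le(h+3)/h\le1.3^2$. ∎
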